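# A sharp threshold and the exact exponent for the instability of explicit methods for monotone equations in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a $k$-Lipschitz, $\alpha$-inverse-strongly monotone mapping with a zero on an infinite-dimensional separable real Hilbert space, where $\alpha=0$ means monotone. We consider all deterministic methods with Borel rules that start at $x$, evaluate $A$ at $N$ points, and guarantee a residual of at most $\varepsilon\operatorname{dist}(x,A^{-1}0)$. For $\alpha>0$, Halpern's iteration of the forward step achieves $\varepsilon=1/(\alpha(N+1))$, and its output is a nonexpansive function of $x$. We prove that this is a sharp threshold, however small $k$ is: improving it by any fixed factor forces the worst-case Lipschitz constant of the output to grow exponentially in $N$. We also determine the exponent of the least possible Lipschitz constant $K^*$. If $N\varepsilon/k\to\infty$ and $N\varepsilon^2/k^2\to0$, then
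$$\log K^*=\frac{2k^2}{N\varepsilon^2}\bigl(\max\{1-\alpha N\varepsilon,0\}+o(1)\bigr).$$

**MSC:** 47H05; 47H09; 47J25; 65Y20

**Keywords:** nonexpansive mapping; inverse-strongly monotone mapping; extragradient method; Halpern iteration; lower bound

## 1 Introduction

Algorithms that solve several problems at once are assembled from simple steps, and nonexpansive steps are the easiest to combine. Nonexpansive fixed point problems and monotone equilibrium problems come with such steps. For variational inequalities, the usual explicit steps are either short or fail to be nonexpansive. This paper measures that conflict.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Suppose that $A$ satisfies
$$\|Ax-Ay\|\le k\|x-y\|,\qquad \langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2, \tag{1.1}$$
with $k>0$ and $\alpha\ge0$. For $\alpha>0$, Takahashi and Toyoda [2] used the forward step $P_C(I-\lambda A)$, which is nonexpansive for $0<\lambda\le2\alpha$. Korpelevich's extragradient step [3] allows any $\lambda<1/k$, which may be far larger than $2\alpha$. Extending Zeng and Yao [4], Yao, Liou, Zhu, Lo and Wu [1] combined it with a nonexpansive mapping $S$ and the resolvents $T_r$ of an equilibrium bifunction:
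$$\begin{cases}u_n=T_{r_n}x_n,\qquad y_n=P_C(u_n-\lambda_nAu_n),\\ x_{n+1}=\alpha_nu+\beta_nx_n+(1-\alpha_n-\beta_n)SP_C(u_n-\lambda_nAy_n).\end{cases}\tag{1.2}$$

Their convergence theorem is conditional on $\|x_{n+1}-x_n\|\to0$. The classical proofs of this property use nonexpansiveness of the step. The extragradient step can expand distances, even when $\alpha>0$ [5]. Section 4 of [1] applies (1.2) to strict pseudocontractions, for which $\alpha>0$ and the forward step is also available. This raises a question. *How much can an extragradient step, or any other explicit step, gain over the forward step without losing stability?*

We study the basic case $C=H$, in which the variational inequality is $Ax=0$. From now on, $H$ is separable and infinite-dimensional. Let $\mathcal M(\alpha,k)$ be the class of mappings $A:H\to H$ that satisfy (1.1) and have a zero.

An *$N$-evaluation method*, $N\ge1$, is a list of Borel mappings $\varphi_j:H^j\to H$. It generates
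$$y_j=\varphi_j(x,Ay_1,\dots,Ay_{j-1})\quad(1\le j\le N+1),\qquad \Phi_A(x)=y_{N+1}.$$
No span, symmetry or continuity condition is imposed, and the rules may use $\alpha$ and $k$. The method has *accuracy $\varepsilon>0$* if
$$\|A\Phi_A(x)\|\le\varepsilon\operatorname{dist}(x,A^{-1}0)\qquad\text{for all }x\in H,\ A\in\mathcal M(\alpha,k).$$
It is *$K$-stable* if $\Phi_A$ is $K$-Lipschitz for every $A\in\mathcal M(\alpha,k)$. We write $K^*=K^*(N,\varepsilon,\alpha,k)$ for the infimum of such $K$ over all $N$-evaluation methods of accuracy $\varepsilon$.

Lieder proved the following bound for Halpern's iteration.

**Theorem 1.1** ([6]) *Let $T:H\to H$ be nonexpansive with a fixed point, and let $x_{i+1}=\frac1{i+2}x_0+\frac{i+1}{i+2}Tx_i$. Then $\|x_i-Tx_i\|\le2\operatorname{dist}(x_0,\operatorname{Fix}T)/(i+1)$ for all $i\ge0$.*

For $\alpha>0$, the choice $T=I-2\alpha A$ gives a $1$-stable method of accuracy $1/(\alpha(N+1))$. Park and Ryu [7] showed that this accuracy is optimal when $k=1/\alpha$, that is, when the Lipschitz bound adds no information. For small $\alpha k$ it is far from optimal. Following Yoon and Ryu [8], Lee and Kim obtained the next result, whose proof does not depend on the dimension.

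**Theorem 1.2** ([9]) *For even $N$, an anchored extragradient method with $N$ evaluations has accuracy $4k/N$ on $\mathcal M(0,k)$.*

The closest earlier results on stability concern particular methods or families. Dahlquist and Jeltsch [10] showed that Euler's method has the longest contractive step per stage among explicit Runge–Kutta methods for inverse-strongly monotone fields. Sanz-Serna and Zygalakis [11] gave a new proof, and exhibited a scheme with no interval of contractivity on convex gradient systems. Attia and Koren [12] proved that Nesterov's minimization method is exponentially sensitive to its starting point.

We prove a lower bound for all methods defined above (Theorem 3.4). In essence, no method of accuracy $\varepsilon$ is more stable than $N$ forward steps of total length $2/\varepsilon$. This yields the sharp threshold $\alpha N\varepsilon=1$ (Theorem 3.5). A matching algorithm gives the exact exponent of $K^*$ for $k/\varepsilon\ll N\ll k^2/\varepsilon^2$ (Theorem 3.6).

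Several tools are borrowed. Polynomial lower bounds go back to Nemirovsky [13], and random frames are used as in Woodworth and Srebro [14]. Assigning a separate complex multiplier to each evaluation is a device of Runge–Kutta theory [10]. Operator classes are described by plane regions as in [15].

## 2 Preliminaries

Dividing $A$ by $k$ turns $(\alpha,k,\varepsilon)$ into $(\alpha k,1,\varepsilon/k)$ and preserves $K$. We therefore take $k=1$ in this section. We also note that $\mathcal M(\alpha,k')\subset\mathcal M(\alpha,k)$ for $k'\le k$.

For $A\in\mathcal M(\alpha,1)$, put $J_\lambda=(I+\lambda A)^{-1}$. Both $J_\lambda$ and $I-J_\lambda=\lambda AJ_\lambda$ are nonexpansive. Since $q=J_\lambda(q+\lambda Aq)$, it follows that
$$\|AJ_\lambda z\|\le\|Aq\|+\|z-q\|/\lambda\qquad(z,q\in H). \tag{2.1}$$
For $h\ge2\alpha$, (1.1) shows that $I-hA$ is Lipschitz with constant
$$\rho(h)=(1-2\alpha h+h^2)^{1/2}\ge1. \tag{2.2}$$

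Let $\alpha\le1/2$ and $0<\gamma<1$. Call a pair of vectors $(a,v)$ *$\gamma$-admissible* if
$$\|a\|^2\le(1-\gamma)\|v\|^2,\qquad\langle a,v\rangle\ge\alpha\|a\|^2+\gamma\|v\|^2.$$
Call a mapping $A$ $\gamma$-admissible if every pair $(Ax-Ay,x-y)$ is. Such a mapping is Lipschitz and strongly monotone, so it has a unique zero. The following facts are immediate.

(i) For fixed $v$, the admissible vectors $a$ form a closed convex set.

(ii) Orthogonal direct sums of $\gamma$-admissible mappings are $\gamma$-admissible.

(iii) If $(a,v)$ is $\gamma$-admissible and $\|e\|\le\gamma\|v\|/6$, then $(a+e,v)$ is $\gamma/2$-admissible.

**Lemma 2.1** *Put $\tau=\tau(\gamma)=e^{-18/\gamma}$. Let $\mathbb B(c_i,r_i)$ be finitely many disjoint closed balls in a Hilbert space. Let $A$ and $A_i$ be $\gamma$-admissible, with $\|A_ic_i-Ac_i\|\le\tau r_i$. Then some $\gamma/2$-admissible mapping equals $A_i$ on $\mathbb B(c_i,\tau r_i)$, equals $A$ outside the balls $\mathbb B(c_i,r_i)$, and differs from $A$ by at most $3\max_i r_i$.*

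*Proof* Let $\chi(t)$ be $1$ for $t\le\tau$, $\log t/\log\tau$ for $\tau\le t\le1$, and $0$ for $t\ge1$. Set
$$\widehat Ay=Ay+\sum_i\chi(\|y-c_i\|/r_i)(A_iy-Ay).$$
Only admissibility needs proof. Along a segment with direction $v$, the derivative of $\widehat A$ is almost everywhere a convex combination of the derivatives of $A$ and one $A_i$, plus a term $e$ from differentiating the cutoff.

This term vanishes unless $t=\|y-c_i\|$ lies in $[\tau r_i,r_i]$. In that range, $\|A_iy-Ay\|\le\tau r_i+2t\le3t$. Hence $\|e\|\le3\|v\|/\log(1/\tau)=\gamma\|v\|/6$. Apply (i) and (iii), and integrate along the segment. □

The next lemma is a local form of Bernstein's inequality, proved by the classical interpolation argument (see [16]).

**Lemma 2.2** *Let $R>0$ and $\tau\ge0$. Suppose that $f$ is holomorphic near the square $|\operatorname{Re}s|,|\operatorname{Im}s|\le R$ and satisfies $|f(s)|\le e^{\tau|\operatorname{Re}s|}$ on it. Then $|f'(0)|\le\tau+6/R$.*

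*Proof* Choose $\tau'\in(\tau,\tau+\pi/R]$ with $\tau'R/\pi$ an integer. Integrate $f(s)/(s^2\cosh\tau's)$ around the square. The residue at $0$ is $f'(0)$. The moduli of the other residues sum to at most
$$\sum_{l\in\mathbb Z}\frac{\tau'}{\pi^2(l+1/2)^2}=\tau'.$$
On the boundary, $|\cosh\tau's|\ge\frac12(1-e^{-2\pi})e^{\tau'|\operatorname{Re}s|}$. So the integral divided by $2\pi$ has modulus at most $2.6/R$, and $|f'(0)|\le\tau+(\pi+2.6)/R$. □

The last lemma compares a relaxed block of forward steps with a resolvent. Blocks of this shape occur among strong-stability-preserving Runge–Kutta methods [17].

**Lemma 2.3** *Let $A\in\mathcal M(0,1)$, $0<\beta\le1/8$, $m\ge7/\beta$ and $0<mh\le1/4$. Put $\Psi=\beta I+(1-\beta)(I-hA)^m$ and $\lambda=(1-\beta)mh$. Then, for all $c,c'\in H$,*
$$\|\Psi c-J_\lambda c'\|^2\le\|c-c'\|^2+\frac6\beta\|c'-J_\lambda c'\|^2.$$

*Proof* Put $y_j=(I-hA)^jc$, $a=\|Ac\|$, $s=mh$, $q=J_\lambda c'$ and $g=Aq$. For $j\le m$,
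$$\|Ay_j-Ac\|\le\|y_j-c\|\le(e^s-1)a\le\tfrac87sa\le\tfrac27a.$$
Thus $\|Ay_j\|\le\frac97a$ and $\|y_m-c\|\ge\frac57sa$. By monotonicity,
$$\|y_m-q\|^2\le\|c-q\|^2-2h\sum_{j<m}\langle g,y_j-q\rangle+h^2\sum_{j<m}\|Ay_j\|^2.$$
Substitute this into
$$\|\Psi c-q\|^2=\beta\|c-q\|^2+(1-\beta)\|y_m-q\|^2-\beta(1-\beta)\|y_m-c\|^2.$$
We obtain
$$\|\Psi c-q\|^2\le\|c-q\|^2-2\lambda\langle g,c-q\rangle+(1-\beta)s^2\Bigl[\tfrac{16}7\|g\|a+\Bigl(\tfrac{81}{49m}-\tfrac{25\beta}{49}\Bigr)a^2\Bigr].$$
Since $c'=q+\lambda g$, the first two terms sum to at most $\|c-c'\|^2$. The bracket is at most $\frac{16}7\|g\|a-\frac\beta4a^2\le(\frac{16}7)^2\|g\|^2/\beta$. The last term is therefore at most $6\lambda^2\|g\|^2/\beta$. □

## 3 Main results

We begin with the algorithm that matches our lower bound. Like (1.2), it uses an anchor and a relaxation. Extragradient steps appear only in a short final phase.

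**Algorithm 3.1** Given $h,\beta,\kappa>0$ and positive integers $m,n,n'$, let $\Psi=\beta I+(1-\beta)(I-hA)^m$. Starting from $x_0=x$, compute
$$x_{i+1}=\tfrac1{i+2}x+\tfrac{i+1}{i+2}\Psi x_i\quad(0\le i\le n-2),\qquad z=\Psi x_{n-1}.$$
Put $Bw=Aw+\kappa(w-z)$ and $w_0=z$, and compute
$$y_i=w_i-hBw_i,\qquad w_{i+1}=w_i-hBy_i\quad(0\le i<n').$$
The output is $w_{n'}$. The algorithm uses $mn+2n'$ evaluations.

**Theorem 3.2** *Let $k=1$ and fix $\beta\in(0,1/8]$. Suppose that $N\varepsilon\to\infty$, $N\varepsilon^2\to0$ and $\alpha N\varepsilon\le1$. Choose*
$$h=\frac2{(1-\beta)^4N\varepsilon},\quad m=\Bigl\lceil\frac7\beta\Bigr\rceil,\quad n=\Bigl\lfloor\frac{(1-\beta)N}m\Bigr\rfloor,\quad\kappa=\varepsilon^{3/4},\quad n'=\Bigl\lceil\frac{4\log(1/\varepsilon)}{h\kappa}\Bigr\rceil.$$
*Then Algorithm 3.1 eventually uses at most $N$ evaluations, has accuracy $\varepsilon$, and is $K$-stable with*
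$$\log K\le\frac2{N\varepsilon^2}\bigl((1-\beta)^{-8}-\alpha N\varepsilon+o(1)\bigr).$$

*Proof* We have $\varepsilon\to0$, $h\to0$, $h\ge2\alpha$ and $n'=o(N)$. So eventually $mn+2n'\le N$, $mh\le1/4$ and $\kappa\le1$.

First we check the accuracy. Put $R=\operatorname{dist}(x,A^{-1}0)$ and $\lambda=(1-\beta)mh$. Define $x_i'$ like $x_i$, with $J_\lambda$ in place of $\Psi$. Let $e_0=0$ and $e_{i+1}=\|\Psi x_i-J_\lambda x_i'\|$. Lemma 2.3 and Theorem 1.1 give
$$(i+1)^2e_{i+1}^2\le i^2e_i^2+24R^2/\beta.$$
Hence $q=J_\lambda x'_{n-1}$ eventually satisfies
$$\|z-q\|^2\le\frac{24R^2}{\beta n},\qquad\|Aq\|\le\frac{2R}{\lambda n}\le(1-\beta)\varepsilon R.$$
The zero of $B$ is $w^*=J_{1/\kappa}z$. Since $\kappa/\sqrt N=o(\varepsilon)$, (2.1) eventually gives $\|Aw^*\|\le(1-\beta/2)\varepsilon R$. In particular, $\|w_0-w^*\|=\|Aw^*\|/\kappa\le R$.

The mapping $B$ is $2$-Lipschitz and $\kappa$-strongly monotone. Therefore
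$$\begin{aligned}\|w_{i+1}-w^*\|^2&=\|w_i-w^*\|^2-2h\langle By_i,y_i-w^*\rangle-\|w_i-y_i\|^2+\|w_{i+1}-y_i\|^2\\&\le\|w_i-w^*\|^2-2h\kappa\|y_i-w^*\|^2-\tfrac34\|w_i-y_i\|^2\\&\le(1-h\kappa)\|w_i-w^*\|^2.\end{aligned}$$
Thus $\|w_{n'}-w^*\|\le\varepsilon^2R$, and eventually $\|Aw_{n'}\|\le\varepsilon R$.

Next we check stability. By (2.2), $x\mapsto z$ is $\rho(h)^N$-Lipschitz. With $c=(1-h\kappa)w_i+h\kappa z$, we have
$$y_i=c-hAw_i,\qquad w_{i+1}=c-hAy_i+h^2\kappa Bw_i.$$
Write $\Delta$ for differences between two runs, and suppose $\|\Delta w_i\|,\|\Delta z\|\le L$. Then $\|\Delta c\|\le L$, $\|\Delta(Ay_i)\|\le2L$ and $\|\Delta(Bw_i)\|\le3L$. Monotonicity gives
$$\|\Delta(c-hAy_i)\|^2\le L^2+2h^2\|\Delta(Ay_i)\|\,\|\Delta(Aw_i)\|+h^2\|\Delta(Ay_i)\|^2\le(1+8h^2)L^2.$$
So $\|\Delta w_{i+1}\|\le(1+7h^2)L$. Altogether, $\log K\le\frac N2(h^2-2\alpha h)+7h^2n'$, which implies the claim. □

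We turn to the lower bound. For $0\le\alpha\le1/2$, put
$$D=\{b\in\mathbb C:|b|\le1,\ \operatorname{Re}b\ge\alpha|b|^2\},\qquad b_\pm=\alpha\pm i\sqrt{1-\alpha^2},$$
$$G(w)=\frac{|w-b_+|+|w-b_-|}{|b_+-b_-|}\ge1.$$
The set $D$ is convex and contains $b_\pm$. For $b$ in its interior $D^\circ$, multiplication by $b$ on $\mathbb C=\mathbb R^2$ is $\gamma$-admissible for some $\gamma>0$.

**Proposition 3.3** *Let $0\le\alpha\le1/2$. Suppose that an $N$-evaluation method has accuracy $\varepsilon$ and is $K$-stable on $\mathcal M(\alpha,1)$. Then $K\ge1$, and some real polynomial $p$ of degree at most $N$ satisfies*
$$p(0)=1,\qquad|bp(b)|\le\varepsilon\quad(b\in D),\qquad|p(w)|\le K\,G(w)^N\quad(w\in\mathbb C). \tag{3.1}$$

*Proof* Let $\mathcal P$ be the compact convex set of real polynomials of degree at most $N$ that satisfy the last inequality. Fix $\zeta_1,\dots,\zeta_s\in D^\circ$ and weights $\omega_i\ge0$ with sum $1$. It suffices to find $p\in\mathcal P$ with
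$$p(0)=1,\qquad\sum_i\omega_i|\zeta_ip(\zeta_i)|^2\le\varepsilon^2. \tag{3.2}$$
Indeed, the sum is convex in $p$ and linear in $\omega$. The minimax theorem then gives one $p$ that works at every $\zeta_i$, and compactness gives one that works on all of $D$.

*Step 1: a limiting run.* On the real Euclidean space $E=\mathbb C^s\oplus\mathbb R^{N+1}\oplus\mathbb R^N$, let
$$L=\operatorname{diag}(\zeta_i)\oplus\operatorname{diag}(t_0,\dots,t_N)\oplus\tfrac12I,$$
where the $t_l\in(0,1)$ are distinct. Then $L$ is $2\gamma_0$-admissible for some $\gamma_0>0$. Fix $0<\sigma\le\gamma_0/(3\sqrt N)$. Take $v=(\sqrt{\omega_i})$ in the first summand and $z=\sigma^{-1}(1,\dots,1)$ in the second. Let $f_1,\dots,f_N$ be the standard basis of the third, and put $\xi_0=z+v$.

Let $H_d\subset H$ have dimension $d$, and let $V:E\to H_d$ be a uniformly distributed linear isometry. We run the method from $V\xi_0$ and answer its $j$th query $y_j=y_j(V)$ by
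$$\tfrac12y_j+Vg_j. \tag{3.3}$$
The vectors $g_j\in E$ depend on neither $V$ nor $d$. They are chosen inductively.

Once $g_1,\dots,g_{j-1}$ are known, $y_j$ is a Borel function of $V$. Regard $X_j(V)=(V^*y_j,\|y_j\|)$ as a point of the one-point compactification of $E\times\mathbb R$. Pass to a further subsequence of dimensions $d\to\infty$ along which the law of $(X_1,\dots,X_j)$ converges weakly. Choose a point $(\bar X_1,\dots,\bar X_j)$ in the support of the limit that extends the point chosen before. This is possible because, on a compact product, the support projects onto the support of the marginal.

Call $j$ *finite* if $\bar X_j\ne\infty$, and then write $\bar X_j=(\xi_j,\nu_j)$. For $j\le N$, define
$$d_j(\xi)=\min\bigl(\{1\}\cup\{\|\xi-\xi_i\|:1\le i<j,\ i\text{ finite}\}\bigr).$$
If $j$ is not finite, put $g_j=0$. Otherwise put
$$a_j=L(\xi_j-z)+\sigma\sum_{i\le j}d_i(\xi_j)f_i,\qquad g_j=a_j-\tfrac12\xi_j.$$
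Continue until $\bar X_{N+1}$ has been chosen. By (iii), the mapping
$$B\xi=L(\xi-z)+\sigma\sum_{i=1}^Nd_i(\xi)f_i$$
is $\gamma_0$-admissible. For finite $j\le N$ we have $B\xi_j=a_j$, since $d_i(\xi_j)=0$ for $i>j$.

Let $E_j=\operatorname{span}\{\xi_0,g_1,\dots,g_{j-1}\}$. The point $y_j$ depends only on $V|_{E_j}$. Given this restriction and a unit vector $e\perp E_j$, the vector $Ve$ is uniform on the unit sphere of $H_d\ominus V(E_j)$. For every $R$, therefore,
$$\mathbb E\bigl[\langle y_j,Ve\rangle^2;\ \|y_j\|\le R\bigr]\le\frac{R^2}{d-\dim E}\to0.$$
Hence $\xi_j\in E_j$ for every finite $j\le N+1$.

Call a finite index $j\le N$ *new* if $\xi_j\ne\xi_i$ for all finite $i$ with $1\le i<j$. By induction, $E_j$ is spanned by $\xi_0$ and the $a_i$ with $i<j$ new, and $E_j\perp f_l$ for $l\ge j$. For new $j$, we have $\langle a_j,f_j\rangle=\sigma d_j(\xi_j)>0$. So $\xi_0$ and the new $a_j$ are linearly independent, and
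$$\xi_j=h_{j0}\xi_0+\sum_{i<j,\ i\text{ new}}h_{ji}a_i\qquad(j\text{ finite}) \tag{3.4}$$
with real coefficients.

*Step 2: two nearby runs on one mapping.* Let $\ell:E\to\mathbb C$ be any real-linear mapping such that
$$\ell(a_j)=b_j\ell(\xi_j),\quad b_j\in D^\circ,\qquad\text{for every new }j. \tag{3.5}$$
Choose $\gamma\le\gamma_0$ so that multiplication by each $b_j$ is $2\gamma$-admissible. Choose $r\in(0,\sigma]$ smaller than one third of the distance between any two points $\xi_j$ with different new indices. Then fix $\delta>0$ with $\delta\|\ell\|<1$ and $2\delta|\ell(\xi_j)|\le\tau(\gamma)r$ for all new $j$.

Let $Z:E\to H_d$ be a uniform isometry. Given $Z$, let $U,U':\mathbb C\to H_d\ominus Z(E)$ be independent uniform real-linear isometries. Set
$$V=Z(I-\delta^2\ell^*\ell)^{1/2}+\delta U\ell,\qquad V'=Z(I-\delta^2\ell^*\ell)^{1/2}+\delta U'\ell.$$
Both are isometries. Their joint law is invariant under the orthogonal group of $H_d$, so each is uniform. Write $y_j'=y_j(V')$, and let $\Pi$ be the orthogonal projection onto $Y=V(E)+V'(E)$. We use three facts as $d\to\infty$ along our subsequence.

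- Given $Z$, the isometries $V,V'$ are independent and identically distributed. By the Cauchy–Schwarz inequality, for every neighborhood $\mathcal U$ of $\bar X=(\bar X_1,\dots,\bar X_{N+1})$,
$$\liminf\mathbb P\bigl(X(V)\in\mathcal U,\ X(V')\in\mathcal U\bigr)\ge\liminf\mathbb P\bigl(X(V)\in\mathcal U\bigr)^2>0.$$
- $U^*U'\to0$ in probability.
- Given $V$, the projection $\Pi-VV^*$ has rank at most $2$ and an orthogonally invariant law on $H_d\ominus V(E)$. Hence $\mathbb E[\|(\Pi-VV^*)y_j\|^2;\ \|y_j\|\le R]\le2R^2/(d-\dim E)$. The same holds for $V'$ and $y_j'$.

We can therefore select a deterministic sequence of realizations along which $X(V)\to\bar X$, $X(V')\to\bar X$, and
$$U^*U'\to0,\qquad\Pi y_j-V\xi_j\to0,\qquad\Pi y_j'-V'\xi_j\to0\quad(j\text{ finite}). \tag{3.6}$$
For each sufficiently late realization, we construct one mapping that gives the answers (3.3) in both runs.

Start from the $\gamma$-admissible mapping
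$$A_Vy=VB(V^*y)+\tfrac12(y-VV^*y),$$
which maps $Y$ into itself. For new $j$, put $c_j=V\xi_j$ and $c_j'=V'\xi_j$. There is a $\gamma$-admissible linear mapping $T_j$ on $Y$ with $T_j(c_j'-c_j)=(V'-V)a_j$. To see this, distinguish two cases.

- If $\ell(\xi_j)=0$, then $c_j=c_j'$, $Va_j=V'a_j$ and $Vg_j=V'g_j$. Take $T_j=\frac12I$.
- Otherwise, $((V'-V)a_j,\ c_j'-c_j)$ is the image of $(b_j\ell(\xi_j),\ell(\xi_j))$ under $\delta(U'-U)$. Since $(U'-U)^*(U'-U)\to2I$, this pair is eventually $\gamma$-admissible. Identify a plane in $Y$ containing both vectors with $\mathbb C$. Let $T_j$ be multiplication by their quotient on this plane, and $\frac12I$ on its orthogonal complement.

We now apply Lemma 2.1 three times.

First, working in $Y$, insert $y\mapsto Va_j+T_j(y-c_j)$ into $A_V$ on $\mathbb B(c_j,r)$. The values at $c_j$ agree, and $\|c_j'-c_j\|\le\tau(\gamma)r$. The resulting mapping sends $c_j$ to $Va_j$ and $c_j'$ to $V'a_j$.

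Second, the distinct points among the $c_j,c_j'$ stay uniformly separated along our sequence. On disjoint balls of a fixed radius $r'\le r$ around them, insert $y\mapsto\frac12y+Vg_j$ at $c_j$ and $y\mapsto\frac12y+V'g_j$ at $c_j'$. The values at the centers agree again, and the two insertions coincide when $c_j=c_j'$. Extend the result to $H$ by taking its direct sum with $\frac12I$ on $Y^\perp$. This gives a $\gamma/4$-admissible mapping $\widetilde A$ within $6\sigma$ of $A_V$. By (3.6), it eventually gives the prescribed answers at all finite indices $j\le N$ of both runs.

Third, fix $R$ larger than $\|z\|$, $\|B0\|+6\sigma$, and all $\nu_j+1$. Insert $\widetilde A$ into $\frac12I$ on $\mathbb B(0,R/\tau(\gamma/4))$. The result $A$ is $\gamma/8$-admissible. It equals $\widetilde A$ on $\mathbb B(0,R)$ and $\frac12I$ outside a fixed ball. At indices that are not finite, the norms of the queries tend to infinity, so these queries also receive the prescribed answers.

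Thus, for all sufficiently late realizations, $A\in\mathcal M(\alpha,1)$ and
$$\Phi_A(V\xi_0)=y_{N+1},\qquad\Phi_A(V'\xi_0)=y'_{N+1},\qquad\|Ay-A_Vy\|\le6\sigma\quad(\|y\|\le R). \tag{3.7}$$

*Step 3: accuracy and stability.* Apply Step 2 with $\ell=0$, $b_j=1/2$ and $\gamma=\gamma_0$. Below, the constants in $O(\sigma)$ are independent of $\sigma$.

By (3.7), $\|A(Vz)\|=O(\sigma)$. Strong monotonicity places the zero of $A$ within $O(\sigma)$ of $Vz$. Since $\|v\|=1$, accuracy gives $\|Ay_{N+1}\|\le\varepsilon+O(\sigma)$. By strong monotonicity again, $y_{N+1}$ stays bounded along the sequence. So $N+1$ is finite, and eventually $\|y_{N+1}\|\le R$. Using $V^*A_V=BV^*$ and passing to the limit, we get
$$\|L(\xi_{N+1}-z)\|\le\varepsilon+O(\sigma). \tag{3.8}$$

Now let $\ell$ be any mapping satisfying (3.5). By (3.7) and stability,
$$\|\Pi(y_{N+1}-y'_{N+1})\|\le K\|(V-V')\xi_0\|.$$
For each $\xi\in E$, we have $\|(V-V')\xi\|\to\sqrt2\,\delta|\ell(\xi)|$. Hence (3.6) yields
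$$|\ell(\xi_{N+1})|\le K|\ell(\xi_0)|. \tag{3.9}$$

*Step 4: the polynomial.* Choose a complex number $b_j$ for each new $j$. By linear independence and (3.4), we may define $\ell$ recursively by $\ell(\xi_0)=1$ and $\ell(a_j)=b_j\ell(\xi_j)$, and extend it linearly to $E$. Then $\ell(\xi_{N+1})=P((b_j))$, where $P$ is a real polynomial in at most $N$ variables that is affine in each. By (3.9) and continuity, $|P|\le K$ whenever all $b_j$ lie in $D$.

Put $p(w)=P(w,\dots,w)$. Then $|p(0)|\le K$. Interpolating each variable linearly between $b_+$ and $b_-$ shows that $p\in\mathcal P$.

Let $Q$ be the projection of $E$ onto its first two summands. Since $Qa_i=L(Q\xi_i-z)$, induction in (3.4) gives
$$Q\xi_{N+1}=p(L)\xi_0+q(L)z,$$
where $q$ is a real polynomial of degree at most $N$ with $q(0)=0$. Therefore
$$QL(\xi_{N+1}-z)=Lp(L)v+L(p+q-1)(L)z,$$
and the two terms are orthogonal. By (3.8),
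$$\sum_i\omega_i|\zeta_ip(\zeta_i)|^2\le(\varepsilon+O(\sigma))^2,\qquad(p+q-1)(t_l)=O(\sigma)\quad(0\le l\le N).$$
Lagrange interpolation at the $t_l$ gives $p(0)=1+O(\sigma)$. Let $\sigma\to0$ and use the compactness of $\mathcal P$. This proves (3.2) and $K\ge1$. □

**Theorem 3.4** *Let $\alpha\ge0$ and $k>0$. Suppose that an $N$-evaluation method has accuracy $\varepsilon$ and is $K$-stable on $\mathcal M(\alpha,k)$. Then $K\ge1$. Moreover, if $\lambda>0$ satisfies*
$$2\alpha\le\lambda\le\frac1k,\qquad\frac{\lambda N}2+\frac{49}{\lambda k^2}<\frac1\varepsilon,$$
*then*
$$K>\frac\varepsilon{\lambda k^2}\bigl(1+\lambda(\lambda-2\alpha)k^2\bigr)^{N/2}.$$

*Proof* For the first claim, decrease $k$ until $\alpha k\le1/2$, rescale, and apply Proposition 3.3.

For the second, rescale to $k=1$ and write $h$ for $\lambda$, so that $2\alpha\le h\le1$. Put $\rho=\rho(h)=|1-hb_\pm|$. Suppose, for a contradiction, that $K\le\varepsilon\rho^N/h$. With $p$ as in (3.1), define
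$$g(w)=\frac{wp(w)}{\varepsilon(1-w/h)}.$$
Since $h\le1$, expanding the squares gives
$$|1-w/h|^2\ge1+\frac{|1-hw|^2-1}{h^2}. \tag{3.10}$$

First we bound $g$ on an arc. Put $t=(h-\alpha)/(1-\alpha h)\ge h/2$. Let $\Gamma$ be the circular arc from $b_-$ to $b_+$ through $-t$. Consider the identity
$$(b_+-b_-)(1-hw)=(w-b_-)(1-hb_+)+(b_+-w)(1-hb_-).$$
The quotient of the two terms on the right has constant argument on the open arc, and it equals $1$ at $w=-t$. Hence $|1-hw|=\rho\,G(w)$ on $\Gamma$. Also $|w|\le|h-w|$ there, because $\operatorname{Re}w\le\alpha\le h/2$. Consequently,
$$|g(w)|\le\frac h\varepsilon K\,G(w)^N\le|1-hw|^N\qquad(w\in\Gamma).$$

Next we extend this bound. Let $\Sigma$ be the compact convex region bounded by $\Gamma$ and the chord $[b_-,b_+]$. Put
$$\Lambda=\{w\in\Sigma:\operatorname{Re}w\le\alpha|w|^2\}.$$
Its boundary lies in $\Gamma\cup(\Lambda\cap D)$. On $\Lambda$ we have $|1-hw|\ge1$, because $h\ge2\alpha$. So $|g|\le1$ on $\Lambda\cap D$, by (3.1) and (3.10). The function $g(w)/(1-hw)^N$ has no pole on $\Lambda$, and the maximum principle gives
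$$|g(w)|\le|1-hw|^N\qquad(w\in\Lambda). \tag{3.11}$$

The region $\Sigma$ contains the triangle with vertices $-h/2,b_+,b_-$. The two sides through $-h/2$ lie on lines at distance at least $h/(2\sqrt3)$ from $0$. Hence the disc $|w|\le h/4$ lies in $\Lambda\cup D$.

Finally, put $w=(1-e^s)/h$ with $|\operatorname{Re}s|,|\operatorname{Im}s|\le h^2/8$. Then $|w|\le h/4$. If $\operatorname{Re}s\ge0$, then (3.1), (3.10) and (3.11) give $|g(w)|\le e^{N\operatorname{Re}s}$. If $\operatorname{Re}s<0$, then $w\notin\Lambda$, so $w\in D$, and
$$|g(w)|\le\bigl(1-2|\operatorname{Re}s|/h^2\bigr)^{-1/2}\le e^{2|\operatorname{Re}s|/h^2}.$$
Thus Lemma 2.2 applies to
$$f(s)=g\bigl((1-e^s)/h\bigr)\,e^{-(N/2-h^{-2})s},$$
with $\tau=N/2+h^{-2}$ and $R=h^2/8$. We obtain
$$\frac1{\varepsilon h}=|f'(0)|\le\frac N2+\frac{49}{h^2},$$
contrary to the hypothesis. □

**Theorem 3.5** *Fix $\alpha>0$ and $k>0$.*

(a) *If $\varepsilon\ge1/(\alpha(N+1))$, then $K^*=1$.*

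(b) *For each $\theta\in(0,1)$ there are $c>0$ and $N_0$, depending only on $\theta$ and $\alpha k$, such that $K^*\ge e^{cN}$ whenever $N\ge N_0$ and $\varepsilon\le\theta/(\alpha N)$.*

*Proof* Part (a) follows from Theorem 1.1 with $T=I-2\alpha A$, together with the bound $K\ge1$.

For (b), we may decrease $k$ so that $\alpha k\le1/4$, rescale to $k=1$, and increase $\varepsilon$ to $\theta/(\alpha N)$. Fix $\lambda$ with $2\alpha<\lambda<\min\{1,2\alpha/\theta\}$. Theorem 3.4 applies for all large $N$. Its bound is a constant multiple of $\rho(\lambda)^N/N$, and $\rho(\lambda)>1$. □

**Theorem 3.6** *Suppose that $N\varepsilon/k\to\infty$ and $N\varepsilon^2/k^2\to0$. Then, uniformly in $\alpha\ge0$,*
$$\log K^*(N,\varepsilon,\alpha,k)=\frac{2k^2}{N\varepsilon^2}\bigl(\max\{1-\alpha N\varepsilon,0\}+o(1)\bigr).$$

*Proof* Rescale to $k=1$. Put $a=\alpha N\varepsilon$ and $M=2/(N\varepsilon^2)$, so that $M\to\infty$. If $a\ge1$, then $K^*=1$ by Theorem 3.5(a). Assume $a<1$, and fix $\beta\in(0,1/8]$. Theorem 3.2 gives
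$$\log K^*\le M\bigl((1-\beta)^{-8}-a+o(1)\bigr).$$

If $a\le1-\beta$, take $\lambda=2(1-\beta)/(N\varepsilon)$. Then $\lambda\ge2\alpha$ and $\lambda\to0$. Moreover,
$$\varepsilon\Bigl(\frac{\lambda N}2+\frac{49}\lambda\Bigr)=1-\beta+\frac{49}{(1-\beta)M},$$
which is eventually less than $1$. Theorem 3.4 yields
$$\log K^*\ge-\log M+\frac N2\log\bigl(1+\lambda(\lambda-2\alpha)\bigr)\ge M\bigl(1-a-2\beta-o(1)\bigr).$$
If $1-\beta<a<1$, the same lower bound follows from $K^*\ge1$. Let $\beta\to0$. □

## 4 Applications

We first return to strict pseudocontractions. For $0\le\kappa<1$, a mapping $T:H\to H$ is $\kappa$-strictly pseudocontractive exactly when $I-T$ is $\frac{1-\kappa}2$-inverse-strongly monotone. Theorem 3.5 therefore gives the following result.

**Theorem 4.1** *Fix $\kappa\in[0,1)$ and $k>0$. Consider the $\kappa$-strict pseudocontractions $T$ of $H$ that have a fixed point and for which $I-T$ is $k$-Lipschitz. With $\theta=1$, a $1$-stable $N$-evaluation method guarantees that its output $y$ satisfies*
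$$\|y-Ty\|\le\frac{2\theta}{(1-\kappa)N}\operatorname{dist}(x,\operatorname{Fix}T).$$
*For each fixed $\theta\in(0,1)$, there is $c>0$ such that, for all large $N$, every $N$-evaluation method with this guarantee has worst-case Lipschitz constant at least $e^{cN}$.*

The lower bound covers scheme (4.5) of [1] with $C=H$, $S=I$ and $u=x_0$. It holds for every choice of its parameters, including adaptive choices made by Borel rules.

Next we ask whether the extragradient step in (1.2) can be replaced by a long nonexpansive step. The answer is an analogue of the Dahlquist–Jeltsch barrier for arbitrary rules, valid however small $k$ is.

**Theorem 4.2** *Let $\Theta$ be a $1$-stable $s$-evaluation method on $\mathcal M(\alpha,k)$, and let $\lambda>0$. Suppose that, for every $A$ in this class, $\Theta_A$ fixes the zeros of $A$ and $\|x-\Theta_Ax\|\ge\lambda\|Ax\|$ for all $x$. Then $\lambda\le2\alpha s$.*

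*Proof* Let $\alpha>0$. By Theorem 1.1, $n$ Halpern steps for $\Theta_A$ form a $1$-stable method with $N=sn$ evaluations and accuracy $2s/(\lambda N)$. Theorem 3.5(b) forces $2\alpha s/\lambda\ge1$.

If $\alpha=0$, apply this to $\mathcal M(\alpha',k)\subset\mathcal M(0,k)$ and let $\alpha'\to0$. This shows that no such $\Theta$ exists. □

The forward step $I-2\alpha A$ attains equality with $s=1$.

**Remark 4.3** Fix $c_0\ge2$. By Theorem 3.4 with $\lambda k$ slightly below $2/c_0$, accuracy $c_0k/N$ on $\mathcal M(0,k)$ forces $K\ge(1+4/c_0^2)^{N/2-o(N)}$. For the method of Theorem 1.2, this is $(5/4)^{N/2-o(N)}$.

**Remark 4.4** Our bounds concern worst-case Lipschitz constants, which may be approached only at very close starting points. They do not say that a method fails to converge. We have not treated randomized methods or a fixed finite dimension, and we do not determine the exact exponent outside the range of Theorem 3.6.

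## References

1. Yao, Z, Liou, YC, Zhu, LJ, Lo, CH, Wu, CC: Strong convergence theorems for fixed point problems, variational inequality problems, and equilibrium problems. J. Inequal. Appl. (2015)
2. Takahashi, W, Toyoda, M: Weak convergence theorems for nonexpansive mappings and monotone mappings. J. Optim. Theory Appl. **118**, 417-428 (2003)
3. Korpelevich, GM: An extragradient method for finding saddle points and for other problems. Èkon. Mat. Metody **12**, 747-756 (1976)
4. Zeng, LC, Yao, JC: Strong convergence theorem by an extragradient method for fixed point problems and variational inequality problems. Taiwan. J. Math. **10**, 1293-1303 (2006)
5. Gorbunov, E, Loizou, N, Gidel, G: Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity. In: AISTATS (2022). arXiv:2110.04261
6. Lieder, F: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405-418 (2021)
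7. Park, J, Ryu, EK: Exact optimal accelerated complexity for fixed-point iterations. In: ICML (2022)
8. Yoon, T, Ryu, EK: Accelerated algorithms for smooth convex-concave minimax problems with O(1/k²) rate on squared gradient norm. In: ICML (2021)
9. Lee, S, Kim, D: Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. In: NeurIPS (2021)
10. Dahlquist, G, Jeltsch, R: Generalized disks of contractivity for explicit and implicit Runge–Kutta methods. Report, Royal Institute of Technology, Stockholm (1979)
11. Sanz-Serna, JM, Zygalakis, KC: Contractivity of Runge–Kutta methods for convex gradient systems. SIAM J. Numer. Anal. **58** (2020). arXiv:1909.09971
12. Attia, A, Koren, T: Algorithmic instabilities of accelerated gradient descent. In: NeurIPS (2021). arXiv:2102.02167
13. Nemirovsky, AS: Information-based complexity of linear operator equations. J. Complex. **8**, 153-175 (1992)
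14. Woodworth, B, Srebro, N: Tight complexity bounds for optimizing composite objectives. In: NIPS (2016)
15. Ryu, EK, Hannah, R, Yin, W: Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry. Math. Program. **194**, 569-619 (2022)
16. Boas, RP: Entire Functions. Academic Press, New York (1954)
17. Spiteri, RJ, Ruuth, SJ: A new class of optimal high-order strong-stability-preserving time discretization methods. SIAM J. Numer. Anal. **40**, 469-491 (2002)
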